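# The computational complexity of smoothed MAP estimation under global strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolving a posterior with a Gaussian can make mode finding convex, and Xu and Campbell use the resulting *smoothed MAP* estimate to initialize Laplace and variational approximations. An algorithm, however, can evaluate only the unsmoothed density. We determine how many evaluations it needs when the log posterior on $\mathbb R^d$ has an $L$-Lipschitz gradient, the smoothing variance is $\alpha$, and the smoothed objective has Hessian between $(1-\delta)I/\alpha$ and $I/\alpha$ everywhere, for a fixed $\delta\in(0,1/2]$. When $\beta=L\alpha$ exceeds a constant and $\varepsilon\le c\beta$, locating the smoothed MAP to within $\varepsilon\sqrt{\alpha d}$ takes
$$\Big(1+\Theta\Big(\frac{\beta}{\varepsilon^2+\log\beta}\Big)\Big)^{d/2}$$
queries in the worst case, up to polynomial factors. Gradient descent without smoothing attains $\varepsilon=\beta$. Thus, for fixed large $\beta$, no subexponential algorithm improves on its worst-case error by more than a constant factor. With a smaller strong convexity constant and tolerance $c\sqrt\alpha$, exponential hardness holds for every $\beta>2$. We also construct regular i.i.d. models whose smoothed objectives are asymptotically globally strongly convex and still exponentially hard to minimize.

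## 1 Introduction

Laplace and Gaussian variational approximations replace Bayesian integration with optimization. Their statistical guarantees concern global optima, while the objectives are usually nonconvex. Xu and Campbell (2022) address this gap with a two-stage method. They first maximize the posterior density convolved with a Gaussian of variance $\alpha_n$, and then run a local optimizer from that point. For regular models with $n$ observations and $n\alpha_n^3\to\infty$, they show that the first stage becomes convex on every fixed ball, and they regard it as tractable for that reason.

This argument has two possible sources of slack. The first is the amount of smoothing that convexity requires. The second is more serious: the gradient of the smoothed objective is itself a posterior expectation. Xu and Campbell estimate it by importance sampling and leave the variance of the estimate as an open problem. One might hope that a better estimator, perhaps together with a stronger convexity theorem, would yield an efficient algorithm.

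Convexification by smoothing has since been studied in several settings. Saremi et al. (2024) and Grenioux et al. (2024) build samplers around noise levels at which both the smoothed law and the denoising laws are log-concave. Yi et al. (2026) quantify how the convex region grows with the noise, and Naldi et al. (2026) study the same objective as a soft Moreau envelope. On the negative side, exponential query lower bounds are known for general smooth nonconvex optimization and sampling (Lee et al. 2018; Ma et al. 2019). He and Zhang (2025) determine the exponent for sampling, up to a constant factor, under smoothness and moment assumptions. These lower bounds impose no convexity on the smoothed objective, so they leave open whether such convexity helps.

In this work, we assume much more than convexity on a ball: the smoothed objective is strongly convex on all of $\mathbb R^d$, with condition number as close to one as desired. For $L\alpha$ above a constant, we give matching lower and upper bounds on the query complexity (Section 3.1). Convexity does guarantee a coarse localization of the optimum, but ordinary gradient descent already provides it, and improving it by a large constant factor costs exponentially many queries. At a finer tolerance, hardness under global strong convexity holds whenever $L\alpha>2$ (Section 3.2). Finally, we return to i.i.d. data (Section 4). Under local convexity and exponential concentration, with a nonconvex limiting objective, the exact condition for convexity on all balls is $n\alpha_n\to\infty$. Exponential hardness occurs even for models that satisfy the assumptions of Xu and Campbell.

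## 2 Smoothed posteriors and the query model

### 2.1 The smoothed MAP problem

Let the posterior have density proportional to $e^{-V}$ on $\mathbb R^d$. We call $V$ *$L$-smooth* if $\nabla V$ is $L$-Lipschitz. For $\alpha>0$, let $\hat V$ be the negative log density of the posterior convolved with $\mathcal N(0,\alpha I)$. The smoothed MAP is $\hat\theta=\arg\min\hat V$.

Define the tilted posterior
$$\nu_\theta(dw)\propto \exp\big(-V(w)-|w-\theta|^2/(2\alpha)\big)\,dw,$$
with mean $m(\theta)$ and covariance $\Sigma(\theta)$. Differentiation under the integral gives
$$\alpha\nabla\hat V(\theta)=\theta-m(\theta),\qquad \nabla m=\Sigma/\alpha,\qquad \alpha\nabla^2\hat V=I-\Sigma/\alpha. \tag{1}$$

### 2.2 Query complexity

We study the class of pairs $(V,\alpha)$ such that
$$V\text{ is }(\beta/\alpha)\text{-smooth},\qquad \alpha\nabla^2\hat V\succeq(1-\delta)I\ \text{ on }\mathbb R^d,\qquad |\hat\theta|\le R\sqrt{\alpha d}. \tag{2}$$
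The class is invariant under rescaling. By (1), the middle condition says that $\Sigma\preceq\delta\alpha I$ everywhere. Hence $m$ is a $\delta$-contraction with fixed point $\hat\theta$.

An algorithm knows all the parameters and may be randomized and adaptive. A query at $x$ returns $V(x)$ and $\nabla V(x)$, where $V$ need not be normalized. Computation between queries is free. Let $Q$ be the least number of queries that suffices, for every pair satisfying (2), to return a point within $\varepsilon\sqrt{\alpha d}$ of $\hat\theta$ with probability at least $2/3$. Our lower bounds remain valid if a query returns every derivative that exists at $x$.

## 3 Complexity of the strongly convex smoothed MAP problem

Informally, three facts drive the results of this section.

1. Under (2), $V$ lies within $O(\beta d)$ of a strongly convex function minimized at $\hat\theta$.
2. An error of this size can conceal the minimizer.
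3. Such an error can be made almost invisible to $\hat V$. We remove it on a lattice of narrow wells that carry nearly all the mass of every $\nu_\theta$ but occupy an exponentially small fraction of space.

The second point follows the hidden-direction approach to approximately convex optimization of Risteski and Li (2016). The use of tempered sampling for such problems comes from Applegate and Kannan (1991) and Belloni et al. (2015). Gupta et al. (2024) hide information in the phase of a discretized Gaussian in order to prove hardness of posterior sampling with diffusion priors. Here a hidden phase keeps $\hat V$ convex at every point while queries see only a quadratic. All proofs are in Appendix A.

### 3.1 Matching lower and upper bounds

**Theorem 1.** Fix $\delta\in(0,1/2]$. There are constants $c,C,\beta_0>0$, depending only on $\delta$, such that the following holds. Let $d\ge2$, $\beta\ge\beta_0$, $\varepsilon>0$ and $R\ge C(1+\varepsilon)$, and set
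$$\xi=\frac{\beta}{\varepsilon^2+\log\beta}.$$

1. If $\varepsilon\le c\beta$, then $Q\ge c\,(1+c\xi)^{(d-1)/2}$.
2. For every $\varepsilon$, $Q\le \mathrm{poly}(d,\beta,1/\varepsilon,\log R)\,(1+C\xi)^{d/2}$.
3. If $\varepsilon\ge\beta$, then $\lceil\beta\log(4R/\varepsilon)\rceil$ steps of gradient descent on $V$ suffice.

For fixed parameters and $d\to\infty$, the theorem gives four regimes.

| Tolerance | Number of queries |
|---|---|
| $\varepsilon\lesssim\sqrt{\log\beta}$ | $\Theta(\beta/\log\beta)^{d/2}$ |
| $\sqrt{\log\beta}\lesssim\varepsilon\lesssim\sqrt\beta$ | $\Theta(\beta/\varepsilon^2)^{d/2}$ |
| $\sqrt\beta\lesssim\varepsilon\le c\beta$ | $\exp\big(\Theta(d\beta/\varepsilon^2)\big)$ |
| $\varepsilon\ge\beta$ | bounded independently of $d$ |

Part 1 holds already for $R=C(1+\varepsilon)$. For $\varepsilon\ge1$, even a constant-factor improvement on the initial guess is therefore exponentially expensive. Since $m$ is a contraction, a constant number of accurate gradients of $\hat V$ would give that improvement. The cost of estimating these gradients thus cannot be avoided by replacing importance sampling with another method.

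The difficulty persists when the algorithm can read the program that computes $V$.

**Corollary 2.** Fix $\delta\in(0,1/2]$ and $\varepsilon>0$, and let $\beta,R$ be sufficiently large constants. Suppose $V$ satisfies (2) and is given by a polynomial-time program for its values and gradients. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds $\hat\theta$ to within $\varepsilon\sqrt{\alpha d}$ with probability $2/3$ on all such inputs.

### 3.2 Light smoothing

If $\beta<1$, every $\nu_\theta$ is strongly log-concave, as in the proximal sampler (Chen et al. 2022). Langevin sampling then estimates $\nabla\hat V$ at polynomial cost. The next result shows that this tractable range cannot be enlarged by more than a factor of two, even under global strong convexity.

**Theorem 3.** For every $\beta>2$ and $\delta\in(0,1/2]$ there are $a,c>0$ such that the following holds for all large $d$. There is a family of pairs $(V,\alpha)$, with $V$ being $(\beta/\alpha)$-smooth, $|\hat\theta|\le\sqrt\alpha$, and
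$$(1-\delta)aI\preceq\alpha\nabla^2\hat V\preceq(1+\delta)aI\quad\text{on }\mathbb R^d,$$
for which finding $\hat\theta$ to within $c\sqrt\alpha$ with probability $2/3$ requires $e^{cd}$ queries.

The construction hides a component with slightly reduced variance in an unknown subspace. Components with unequal variances also underlie the lower bound of Lee et al. (2018).

## 4 Consequences for the data-asymptotic regime

### 4.1 Statistical model and assumptions

Let $X_1,\dots,X_n$ be i.i.d. from $P_{\theta_0}$. Write $\Pi_n$ for the posterior, $\pi_n$ for its density, and $f_n=-n^{-1}\log\pi_n$. Let $\hat V_n$ be the smoothed objective with variance $\alpha_n$, and $\hat\theta_n$ its minimizer. We call a model *$\ell$-regular* if it satisfies the assumptions of Xu and Campbell:

- The model is identifiable, and the prior and likelihood are positive and $C^2$ in $\theta$.
- Near $\theta_0$, the log likelihood has a square-integrable Lipschitz constant and an integrable Hessian bound.
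- The information identity holds, the Fisher information at $\theta_0$ is nonsingular, and the expected Hessian is jointly continuous near $\theta_0$.
- With probability tending to one, $\sup_\theta\|\nabla^2f_n(\theta)\|\le\ell$.

For such a model, the parameter of Section 3 is $\beta=n\ell\alpha_n$.

### 4.2 The smoothing needed for convexity

**Proposition 4.**

1. Suppose there are $a,\gamma>0$ and a ball $\mathcal B$ centered at $\theta_0$ such that, with probability tending to one, $\nabla^2f_n\succeq aI$ on $\mathcal B$ and $\Pi_n(\mathcal B^c)\le e^{-\gamma n}$. If $n\alpha_n\to\infty$, then $\alpha_n\nabla^2\hat V_n\to I$ in probability, uniformly on every fixed ball.
2. Suppose $f_n$ converges in probability, uniformly on compact sets, to a deterministic continuous nonconvex function $K$. If $n\alpha_n\not\to\infty$, there is a ball on which the probability that $\hat V_n$ is convex does not tend to one.

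The local convexity in part 1 is proved for regular models by Xu and Campbell. Exponential concentration follows from uniformly consistent tests (Schwartz 1965), which their convexity proof also uses. Part 1 is close to Theorem 4.3 of Yi et al. (2026), which assumes sub-Gaussian tails. Under the hypotheses of both parts, the scale $n^{-1/3}$ can be improved to $n^{-1}$ and no further. In particular, convexity on all balls forces $\beta\to\infty$.

### 4.3 Regular models that are hard after convexification

Theorem 1 concerns worst-case potentials. The next result concerns models that stay fixed as $n$ grows.

**Theorem 5.** There is a universal $c>0$ with the following property. Let $d\ge1$, $\alpha\in(0,1]$, $\delta\in(0,1/2]$ and $c\delta\alpha\ell\ge1$. There is a family of $\ell$-regular models $X\sim\mathcal N(F_z(\theta),I_{d+1})$, with standard Gaussian prior, true parameter $z$ in the unit ball, and Fisher information $I$ at $z$, such that:

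1. In each model, with $\alpha_n=\alpha$, we have $\hat\theta_n\to z$ in probability, and $\alpha\nabla^2\hat V_n\succeq(1-\delta)I$ on all of $\mathbb R^d$ with probability tending to one.
2. For every $n$, an algorithm that sees the data and returns a point within $c$ of $z$ with probability $2/3$ in each model needs at least $\frac16(c\delta\alpha\ell)^{d/2}$ queries to the unnormalized log posterior.

The constant sequence $\alpha_n=\alpha$ satisfies $n\alpha_n^3\to\infty$. The theorem does not contradict the convergence guarantees of Xu and Campbell, which start from a point near $\hat\theta_n$. It bounds the cost of obtaining that point. The bound is exponential in $d$ but does not grow with $n$.

## 5 Conclusion

For large $L\alpha$, we have determined the worst-case query complexity of the globally well-conditioned smoothed MAP problem, up to constants in the base and polynomial factors. With $L\alpha$ fixed, subexponential algorithms can reach error of order $L\alpha\sqrt{\alpha d}$ and no better, and they need no smoothing to do so. Efficient initialization must therefore use structure beyond convexity of the smoothed objective.

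We have not located the onset of exponential complexity within $1\le L\alpha\le2$. It would also be useful to find checkable conditions on a likelihood that exclude the narrow wells used here.

## A Proofs

Constants $c,C$ may change from line to line. We use the following standard facts about a $\lambda$-strongly log-concave law $\mu$:

- Its covariance is at most $I/\lambda$ (Brascamp–Lieb), and its second moment about the mode is at most $d/\lambda$.
- It satisfies a log-Sobolev inequality with constant $\lambda$ (Bakry–Émery), and $W_2^2(\cdot,\mu)\le 2\,\mathrm{KL}(\cdot\|\mu)/\lambda$ (Talagrand).
- Perturbing its potential by a function of oscillation $s$ leaves a log-Sobolev constant of at least $\lambda e^{-s}$ (Holley–Stroock).

We also use that a ball of radius $r$ in $\mathbb R^l$ has volume at most $(2\pi er^2/l)^{l/2}$, and that $2t^2/\pi^2\le1-\cos t\le t^2/2$ for $|t|\le\pi$.

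### A.1 Two preliminary lemmas

**Lemma 6.** Let $V$ be a random instance and $V_0$ a fixed function. Suppose that each fixed point has a neighborhood on which $V=V_0$ with probability at least $1-p$, and is a correct answer with probability at most $1/2$. Then success with probability $2/3$ requires at least $1/(6p)$ queries.

*Proof.* Fix the random seed and run the algorithm on $V_0$ for at most $Q$ queries. This fixes the query points and the output. The run on $V$ is identical except with probability at most $Qp$. The success probability is therefore at most $1/2+Qp$. ∎

Fix nondecreasing $C^2$ piecewise polynomials $G,\chi$ on $[0,\infty)$ as follows. On $[0,1]$, $G(s)=s$ and $\chi(s)=0$. On $[2,\infty)$, $G$ is constant and $\chi=1$.

**Lemma 7.** Let $H\ge0$ be $M$-smooth, $T>0$, and $\phi\in\{G,\chi\}$. Then $\phi(H/T)$ is bounded by $C$, has gradient norm at most $C\sqrt{M/T}$, and is $(CM/T)$-smooth.

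*Proof.* A nonnegative $M$-smooth function satisfies $|\nabla H|^2\le2MH$. The derivatives of $\phi$ vanish unless $H\le2T$, and there $|\nabla H|^2\le4MT$. The claims follow from the chain rule, with Hessians taken almost everywhere. ∎

### A.2 Proof of the first statement of Theorem 1

Write $d=k+l$, with points $(x,y)\in\mathbb R^k\times\mathbb R^l$. The first block hides the minimizer, and the second carries the wells.

For a unit vector $u\in\mathbb R^k$ and parameters $B\ge2$, $D>0$, define
$$\Psi(x)=\sup_p\Big[p\cdot x-\max\Big\{\frac{|p|^2}{2B},\ \frac{|p|^2}{4B}+D\,p\cdot u+D^2\Big\}\Big],$$
$$J(x)=\tfrac12|x|^2+\Psi(x),\qquad H(x)=\tfrac B2|x|^2-\Psi(x).$$

**Lemma 8.** The function $J$ is $1$-strongly convex and $(1+2B)$-smooth. Its minimizer is $su$, where $s$ does not depend on $u$ and $D/4\le|s|\le2D$. The function $H$ is nonnegative and $B$-smooth. For $\tau\ge B^{-1/2}$,
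$$x\cdot u\le\tau|x|\quad\Longrightarrow\quad H(x)\le18D^2B\tau^4. \tag{3}$$

*Proof.* The maximum in the definition is $1/(2B)$-strongly convex in $p$, so $\Psi$ is convex and $2B$-smooth. Dropping either term of the maximum gives
$$\Psi(x)\le B|x|^2/2,\qquad \Psi(x)\le B|x-Du|^2-D^2.$$
The claims about convexity, smoothness and sign follow.

Let $t=x\cdot u$. At $p=Bx-(Bt+D)_+u$ we have $p\cdot u\le-D$, so the first term attains the maximum. This choice of $p$ gives
$$H(x)\le(Bt+D)_+^2/(2B). \tag{4}$$
The choice $p=Bx$ shows that $H(x)=0$ whenever $|x|^2\ge4Dt+4D^2/B$.

Suppose $t\le\tau|x|$ and $H(x)>0$. Then $|x|^2<4D\tau|x|+4D^2\tau^2$, so $|x|\le5D\tau$ and $Bt+D\le6DB\tau^2$. Now (4) gives (3).

By symmetry, the minimizer of $J$ is $su$ with $s$ independent of $u$. By (4) and $B\ge2$,
$$s^2/2-D|s|-D^2/4\le J(su)\le J(Du)\le-D^2/2.$$
Hence $(|s|-D)^2\le D^2/2$. ∎

For $z\in[0,2\pi)^l$, let $S(y)=\sum_{i=1}^l(1-\cos(y_i-z_i))$. The hard potential is
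$$V(x,y)=J(x)+\tfrac12|y|^2+\Gamma(x,y),\qquad \Gamma=T\,G\Big(\frac{AS}{T}\Big)+T\,\chi\Big(\frac{AS}{T}\Big)G\Big(\frac HT\Big). \tag{5}$$

**Lemma 9.** There are universal constants $A_0,C_0\ge1$ such that the following holds. If $A\ge\max\{A_0,B\}$, $T\ge d\log A$ and $\alpha\ge1$, then $V$ is $C_0A$-smooth and $\Sigma(\theta)\preceq C_0I$ for every $\theta$. Moreover, $|m(\theta_u)-\theta_u|\le C_0\sqrt d$ at $\theta_u=(su,0)$.

*Proof.* Both $AS$ and $H$ are nonnegative and $A$-smooth. Lemma 7 and the product rule give the smoothness bound.

Fix $\theta$, and let $\mu$ be the probability measure with density proportional to
$$\exp\big(-J(x)-|y|^2/2-|(x,y)-\theta|^2/(2\alpha)\big).$$
Under $\mu$, the variables $x,y_1,\dots,y_l$ are independent. The law of $x$ is $1$-strongly log-concave, and each $y_i$ is Gaussian with precision in $[1,2]$. Define
$$q=Z^{-1}e^{-AS}\mu,\qquad Z=\int e^{-AS}d\mu.$$
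The same variables are independent under $q$, and $x$ has the same law.

Let $\phi$ be the density of $y_i$ under $\mu$, with mean $b$. Then $\phi\ge c$ on $[b-\pi,b+\pi]$, and $\phi(t)\le e^{-(t-b)^2/2}$ everywhere. Put $I_A=\int_{-\pi}^\pi e^{-A(1-\cos t)}dt$, so that $I_A\ge A^{-1/2}$. Integrating period by period gives
$$\int e^{-A(1-\cos(t-z_i))}\phi(t)\,dt\ge cI_A,\qquad \int(t-b)^2e^{-A(1-\cos(t-z_i))}\phi(t)\,dt\le CI_A.$$
It follows that $Z\ge(c/\sqrt A)^d$ and $\mathrm{Cov}(q)\preceq CI$, and that the means of $q$ and $\mu$ differ by at most $C\sqrt d$.

We now compare $q$ with $\nu_\theta\propto e^{-\Gamma}\mu$. If $AS\le T$, then $\Gamma=AS$. Otherwise both quantities are at least $T$. Hence
$$|e^{-\Gamma}-e^{-AS}|\le e^{-T}\quad\text{everywhere.}$$
For large $A_0$, the ratio $\eta=e^{-T}/Z$ satisfies $\eta\le(c\sqrt A)^{-d}\le1/(2d)$. As measures, therefore,
$$\nu_\theta\le\frac{q+\eta\mu}{1-\eta}\le2q+\frac\mu d. \tag{6}$$
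Let $\bar q$ be the mean of $q$. For any unit vector $v$, (6) yields
$$v^T\Sigma(\theta)v\le\int(v\cdot(w-\bar q))^2\,\nu_\theta(dw)\le C+\frac{1+Cd}{d}\le C_0.$$

When $\theta=\theta_u$, the mode of $\mu$ is $\theta_u$. Both $\mu$ and $q$ then have second moment at most $Cd$ about $\theta_u$, and (6) gives the last claim. ∎

**Membership in the class.** From here on, constants may depend on $\delta$. Set
$$\alpha=C_0/\delta,\qquad A=\beta/(C_0\alpha),\qquad D=C_1(1+\varepsilon)\sqrt d,$$
with $C_1$ large enough that $D/4>\varepsilon\sqrt{\alpha d}+2C_0\sqrt d$. Suppose $B$ and $T$ satisfy the hypotheses of Lemma 9. Then $V$ is $(\beta/\alpha)$-smooth and $m$ is a $\delta$-contraction, so
$$|\hat\theta-\theta_u|\le2C_0\sqrt d.$$
Thus (2) holds whenever $R\ge C(1+\varepsilon)$.

Draw $u$ and $z$ independently and uniformly. No point is a correct answer for both $u$ and $-u$, so a fixed answer is correct with probability at most $1/2$.

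**What a query reveals.** If $AS(y)>2T$ and $H(x)<T$, then near $(x,y)$ the potential equals
$$V_0(x,y)=\tfrac{1+B}2|x|^2+\tfrac12|y|^2+T\,G(2),$$
which does not depend on $(u,z)$. The event $AS(y)\le2T$ puts $y-z$ within $\pi\sqrt{T/A}$ of $2\pi\mathbb Z^l$. By the volume bound, Lemma 6 applies with
$$p=\Big(\frac{5T}{Al}\Big)^{l/2}+\sup_x\Pr_u\big(H(x)\ge T\big). \tag{7}$$

**Large $\xi$.** Take $k=1$, $B=2$ and $T=37D^2+d\log A$. By (3) with $\tau=1$, we have $H<T$ everywhere. Thus $p\le(C/\xi)^{(d-1)/2}$. This proves the statement when $\xi\ge\xi_0:=2C$.

**Bounded $\xi$.** Suppose $\xi<\xi_0$. Take
$$k=\lceil d/2\rceil,\qquad T=Ad/60,\qquad B=\max\{2,\,19D^2/T\}.$$
For $\beta\ge\beta_0$ and $\varepsilon\le c\beta$, we have $T\ge d\log A$ and $B\le A$. We also have $B\le C/\xi$.

Since $l\ge d/3$, the first term of (7) is at most $2^{-d/3}$. By (3) with $\tau=B^{-1/2}$, the event $H(x)\ge T$ requires $x\cdot u>|x|/\sqrt B$. This spherical cap has probability at most $e^{-k/(2B)}$ (Ball 1997, Lemma 2.2). Therefore
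$$p\le2^{-d/3}+e^{-cd\xi}\le2(1+c\xi)^{-d/2}.\qquad∎$$

### A.3 Proof of the second and third statements of Theorem 1

Rescale so that $\alpha=1$. Define
$$\Phi=V+\tfrac12|\cdot|^2,\qquad \Lambda(h)=\log\int e^{h\cdot w-\Phi(w)}dw,\qquad U=\Lambda^*-\tfrac12|\cdot|^2,$$
where $\Lambda^*$ is the convex conjugate. Then $\nabla\Lambda=m$ and $\nabla^2\Lambda=\Sigma\preceq I/2$.

**Lemma 10.** The map $m$ is a bijection. The function $U$ is minimized at $\hat\theta$, and $I\preceq\nabla^2U\preceq\beta I$. If $x=m(h)$ and $W\sim\nu_h$, then $\nabla U(x)=h-x$ and
$$|\nabla V(x)-\nabla U(x)|\le\beta\sqrt{d/2}, \tag{8}$$
$$V(x)\ge U(x)-\tfrac d2\log\beta,\qquad \mathbb EV(W)\le U(x)+2d,\qquad |V(x)-U(x)|\le\beta d, \tag{9}$$
$$\mathbb Ee^{|W-x|^2/4}\le2^{d/2}. \tag{10}$$

*Proof.* For a unit vector $v$, let $\sigma=v\cdot(\nabla\Phi(W)-h)$. Integration by parts gives $\mathbb E[\sigma\,v\cdot(W-x)]=1$ and $\mathbb E\sigma^2\le\beta+1$. By Cauchy–Schwarz, $\Sigma\succeq I/(\beta+1)$. Thus $\Lambda$ is strongly convex and $m$ is a bijection.

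Legendre duality gives $\nabla U(x)=h-x$ and $\nabla^2U(x)=\Sigma(h)^{-1}-I$. The gradient vanishes at the fixed point of $m$. Another integration by parts gives $\mathbb E\nabla V(W)=h-x$. Since $\mathbb E|W-x|^2\le d/2$, this proves (8).

Bounding $\Phi$ above by its quadratic Taylor bound at $x$ gives
$$e^{\Lambda(h)}\ge e^{h\cdot x-\Phi(x)}\big(2\pi/(\beta+1)\big)^{d/2},$$
which implies the first inequality in (9). The entropy of $\nu_h$ equals $\mathbb E\Phi(W)-\Lambda^*(x)$, and it is at most the entropy $\frac d2\log(\pi e)$ of $\mathcal N(0,I/2)$. Together with $\mathbb E|W|^2\ge|x|^2$, this gives the second. The third follows from the first two and $V(x)\le\mathbb EV(W)+\beta d/4$.

Finally, $\nabla^2\Lambda\preceq I$ gives $\mathbb Ee^{t\cdot(W-x)}\le e^{|t|^2/2}$. Averaging over $t\sim\mathcal N(0,I/2)$ proves (10). ∎

**Gradient descent.** The map $x\mapsto x-\nabla U(x)/\beta$ is a $(1-1/\beta)$-contraction. By (8), the iterates $x_{j+1}=x_j-\nabla V(x_j)/\beta$ started at $0$ satisfy
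$$|x_j-\hat\theta|\le e^{-j/\beta}R\sqrt d+\beta\sqrt{d/2}.$$
This proves the third statement. For the second, we may now assume that $\varepsilon<\beta$ and that we know a point $x_0$ within $\beta\sqrt d$ of $\hat\theta$.

**Tempered sampling.** Suppose we can evaluate the gradient of an $M$-smooth function $F$ with
$$|F-U|\le\Delta\le\varepsilon^2d/100.$$
Put $\lambda=100/\varepsilon^2$, $\mu\propto e^{-\lambda F}$ and $\mu_U\propto e^{-\lambda U}$. Then $|\log(d\mu/d\mu_U)|\le2\lambda\Delta$. Talagrand's inequality gives
$$\big(\mathbb E_\mu|X-\hat\theta|^2\big)^{1/2}\le\sqrt{d/\lambda}+2\sqrt\Delta\le0.3\,\varepsilon\sqrt d.$$
By Markov's inequality, it suffices to sample $\mu$ to within $0.1$ in total variation.

The measure $\mu$ has log-Sobolev constant $a=\lambda e^{-2\lambda\Delta}$ and a $\lambda M$-smooth potential. Theorem 1 of Vempala and Wibisono (2019) states that the unadjusted Langevin algorithm with step $t\le a/(4\lambda^2M^2)$ satisfies
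$$\mathrm{KL}(\rho_j\|\mu)\le e^{-atj}\,\mathrm{KL}(\rho_0\|\mu)+8td\lambda^2M^2/a.$$
For $\rho_0=\mathcal N(x_0,I/\lambda)$, the initial divergence is at most $2\lambda\Delta+\beta d(1+\lambda\beta^2)/2$. Take $t=a/(800d\lambda^2M^2)$ and apply Pinsker's inequality. The number of evaluations of $\nabla F$ needed is
$$\mathrm{poly}(d,\beta,M,1/\varepsilon)\,e^{4\lambda\Delta}. \tag{11}$$

**Local tables.** Consider a ball of radius $\rho$, where $\rho^2=C(d+\log s)$ and $s\ge1$. For $r\le\rho$, it has an $r$-net of size at most
$$(3\rho/r)^d\le\sqrt s\,(Cd/r^2)^{d/2}. \tag{12}$$
Query the net, and at each point of the ball use the tangent plane from the nearest net point. This gives a known function $\tilde V$ with $|\tilde V-V|\le\beta r^2/2$ on the ball.

We now distinguish three cases, with $C_2$ a large constant.

**Case 1: $\varepsilon^2\ge100\beta$.** By (9), we may take $F=V$ and $\Delta=\beta d$. The exponential factor in (11) is $e^{400d\beta/\varepsilon^2}\le(1+C\xi)^{d/2}$.

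**Case 2: $C_2\log\beta\le\varepsilon^2<100\beta$.** Given $x$, build a table on the ball $\mathcal B$ centered at $x$, with $s=\beta$ and $\beta r^2=\varepsilon^2d/100$. Use a net determined by $x$. Define
$$\tilde U(x)=\inf\{\mathbb E\tilde V(X):X\in\mathcal B\text{ a.s.},\ \mathbb EX=x\}.$$
By (9) and Jensen's inequality, $\tilde U(x)\ge U(x)-\frac d2\log\beta-\beta r^2/2$.

For an upper bound, take $W\sim\nu_h$ with $m(h)=x$, and set $Y=(W-x)\mathbf 1\{|W-x|>\rho-1\}$. By (10), $\mathbb E|Y|^2\le\beta^{-2}$ when the constant in $\rho$ is large. The variable $X=W-Y+\mathbb EY$ lies in $\mathcal B$ and has mean $x$. Since $\mathbb E(X-W)=0$,
$$\mathbb EV(X)\le\mathbb EV(W)+\mathbb E\big[(\nabla V(W)-\nabla V(x))\cdot(X-W)\big]+\tfrac\beta2\mathbb E|Y|^2\le U(x)+4d.$$
Thus
$$|\tilde U-U|\le\Delta':=\tfrac d2\log\beta+4d+\varepsilon^2d/200.$$

It remains to make $\tilde U$ smooth. Let $\phi$ be the centered cubic B-spline. It is nonnegative, $C^2$ and supported on $[-2,2]$, and its integer translates reproduce affine functions. Set
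$$F(x)=\sum_{j\in\mathbb Z^d}\tilde U(j/\sqrt\beta)\prod_{i=1}^d\phi(\sqrt\beta\,x_i-j_i).$$
At most $4^d$ nodes contribute at a given $x$, and all lie within $2\sqrt{d/\beta}$ of $x$. At these nodes, $\tilde U$ differs from the tangent plane of $U$ at $x$ by at most $\Delta'+2d$. Subtracting that plane shows that
$$|F-U|\le\Delta'+2d,\qquad \|\nabla^2F\|\le Cd\beta(\Delta'+2d).$$
For large $C_2$ we may take $\Delta=\varepsilon^2d/100$. By (11) and (12), the total cost is a polynomial times
$$e^{4d}\,4^d\,(C\beta/\varepsilon^2)^{d/2}\le(1+C\xi)^{d/2}.$$

**Case 3: $\varepsilon^2<C_2\log\beta$.** Here $\xi\asymp\beta/\log\beta$, and we estimate $\nabla U$ directly. Fix $x$ and put
$$h^*=x+\nabla U(x),\qquad \gamma=\min\{1,\varepsilon\}/100,\qquad b=\gamma^2/(4(\beta+1)).$$
Build a table on the ball $\mathcal B$ centered at $x$, with $s=\beta/\gamma$ and $\beta r^2=\frac d4\log\beta$. For any $h$, rejection sampling from the table gives exact draws from $\nu_h$ conditioned on $\mathcal B$. Each draw takes at most $e^{\beta r^2}=\beta^{d/4}\le(\beta/\log\beta)^{d/2}$ queries in expectation.

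Consider the convex function
$$\psi(h)=\log\int_{\mathcal B}e^{h\cdot w-\Phi(w)}dw-h\cdot x.$$
If $|h-h^*|\le\gamma$, then $|m(h)-x|\le1$, and (10) gives $-\log\nu_h(\mathcal B)\le b$. Since $\Lambda$ is $1/(\beta+1)$-strongly convex, $\psi(h)-\psi(h^*)$ is at least $-b$ for such $h$, and at least $b$ when $|h-h^*|=\gamma$. By convexity, every $h$ satisfies
$$|h-h^*|\le2\gamma+(\gamma/b)\big(\psi(h)-\psi(h^*)\big).$$

A conditioned draw $W$ gives an unbiased gradient $W-x$ of $\psi$, of norm at most $\rho$. By (8), $h^*$ lies in the ball of radius $\beta\sqrt d$ about $x+\nabla V(x)$. After $N$ steps, averaged projected stochastic gradient descent on this ball has expected excess value at most $C\beta\sqrt d\,\rho/\sqrt N$ (Bubeck 2015, Theorem 6.1). Polynomially many draws therefore estimate $\nabla U(x)$ with expected error at most $3\gamma$.

Run $\lceil\beta\log(100R/\varepsilon)\rceil$ gradient steps on $U$ from $0$, with step $1/\beta$ and these estimates. The expected final error is at most $0.04\,\varepsilon\sqrt d$. The expected cost is a polynomial times $(C\beta/\log\beta)^{d/2}$. Stop the algorithm if its cost exceeds ten times this bound. Two applications of Markov's inequality complete the proof. ∎

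### A.4 Proof of Corollary 2

Use (5) with the parameters of the large-$\xi$ case and $u=1$. Take a binary code of constant rate with polynomial-time encoding and polynomial-time decoding from a $1/100$ fraction of errors (Forney 1966). Identify its codewords with points of $\{0,\pi\}^l$.

Consider a Boolean formula with at most one satisfying assignment. If it has one, let $V$ be (5), with $z$ the encoding of that assignment. Otherwise let $V=V_0$.

To evaluate $V$ at $(x,y)$, round each $y_i$ to $\{0,\pi\}$ modulo $2\pi$, decode, and test the resulting assignment. Use (5) if the test passes, and $V_0$ otherwise. Each wrongly rounded coordinate contributes at least $1/2$ to $S(y)$, even with finite-precision rounding. If $AS(y)\le2T$, there are thus at most $4T/A\le l/100$ errors for large $\beta$, and decoding succeeds. If $AS(y)>2T$, then $V=V_0$ near $(x,y)$. So the evaluation is correct.

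Both potentials satisfy (2). For $V_0$ we have $\hat\theta=0$. For (5) we have $|\hat\theta|>2\varepsilon\sqrt{\alpha d}$, after doubling $C_1$. An algorithm for $\hat\theta$ would therefore distinguish uniquely satisfiable formulas from unsatisfiable ones. This implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani 1986). ∎

### A.5 Proof of Theorem 3

**Construction.** Choose $\lambda\in(2,\beta)$ and $a\in(0,1)$ with $(\lambda+2a)/(1-a)\le\beta$. Put $\alpha=1/(1-a)$ and $\eta=\delta a/8$.

For $Z_1\sim\mathcal N(0,I_k)$ and $s<1$, Cramér's theorem gives $\Pr(|Z_1|\le s\sqrt k)=e^{-k\mathcal I(s)+o(k)}$, where
$$\mathcal I(s)=(s^2-1)/2-\log s=(1-s)^2+O((1-s)^3).$$
Since $\lambda>2$, we can fix $s$ and $\tau>0$ such that $1/2<s<1-3\tau$ and $\frac\lambda2(1-3\tau-s)^2>\mathcal I(s)$.

Let $r=(1-3\tau)\sqrt k$, and define on $\mathbb R^k$
$$g(v)=\begin{cases}r^2/4-|v|^2/2,&|v|\le r/2,\\ (r-|v|)_+^2/2,&|v|>r/2.\end{cases}$$
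This function is $1$-smooth and radially nonincreasing, with $g\le r^2/4$ and $|\nabla g|\le r/2$. By the choice of $s$ and $\tau$, $\mathbb Ee^{\lambda g(Z_1)}\to\infty$. For large $k$ there is therefore $t\in(0,\lambda]$ with $\mathbb E[e^{tg(Z_1)}-1]=\eta$.

Let $\zeta$ be a smooth function with values in $[0,1]$, equal to $0$ below $1-2\tau$ and to $1$ above $1-\tau$. Fix a unit vector $u\in\mathbb R^k$. For $x=(x_1,x_2)\in\mathbb R^k\times\mathbb R^{d-k}$, set
$$b(x)=t\,g(x_1-u)\,\zeta(|x_2|/\sqrt d),\qquad V(x)=\tfrac a2|x|^2-b(x).$$
By the product rule, $b$ is $(\lambda+C\sqrt{k/d})$-smooth, with $C$ depending only on $\lambda$ and $\zeta$. Take $k=\lfloor\rho d\rfloor$, where $\rho>0$ satisfies $C\sqrt\rho\le a$ and $\sqrt{1-\rho}>1-\tau$. Then $V$ is $(\beta/\alpha)$-smooth.

Put $w=e^b-1\ge0$, and let $Z=(Z_1,Z_2)\sim\mathcal N(0,I_d)$. Completing the square gives
$$\hat V(\alpha y)=\tfrac{a\alpha}2|y|^2-\log(1+P(y))+\text{const},\qquad P(y)=\mathbb Ew(y+Z). \tag{13}$$

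**The size and slope of $P$.** Let $M(\sigma)=\mathbb Ee^{\sigma\Theta_1}$, with $\Theta$ uniform on the unit sphere of $\mathbb R^k$. Then $M\ge1$. Integration by parts against the density of $\Theta_1$, which is proportional to $(1-v^2)^{(k-3)/2}$, gives $M'(\sigma)\le\sigma M(\sigma)/(k-1)$ for $\sigma\ge0$.

For fixed $x_2$, the function $\tilde w(v)=w(u+v,x_2)$ is radial and supported in $|v|\le r$. Its Gaussian average, centered at distance $\sigma$ from the origin, is
$$\Omega(\sigma)=e^{-\sigma^2/2}\,\mathbb E[\tilde w(Z_1)M(\sigma|Z_1|)].$$
For large $k$, it follows that
$$\Omega'(\sigma)\le-\sigma\Big(1-\frac{r^2}{k-1}\Big)\Omega(\sigma)\le-3\tau\sigma\,\Omega(\sigma),\qquad \Omega(1)\ge e^{-1/2}\Omega(0).$$
Also $\Omega(0)\le\eta$, with equality when $\zeta=1$.

Now $P(y)$ is the average of $\Omega(|y_1-u|)$ over $x_2=y_2+Z_2$. At $y_2=0$, we have $\zeta=1$ with probability tending to one. For large $d$, therefore,
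$$0\le P\le\eta\ \text{ everywhere},\qquad |\nabla P(0)|\ge\tau\eta. \tag{14}$$

**Global convexity.** For a unit vector $v$,
$$\mathbb E[w(y+Z)\cosh(v\cdot Z)]=\tfrac{\sqrt e}2\big(P(y+v)+P(y-v)\big)\le2\eta.$$
The first two derivatives of $P$ along $v$ are the expectations of $w(y+Z)$ times $v\cdot Z$ and times $(v\cdot Z)^2-1$. Since $|\sigma|\le\cosh\sigma$ and $|\sigma^2-1|\le2\cosh\sigma$, we get $|\nabla P|\le2\eta$ and $\|\nabla^2P\|\le4\eta$. Hence $\|\nabla^2\log(1+P)\|\le8\eta=\delta a$. By (13), this is the required Hessian bound.

Combining the Hessian bound with $\tau\eta\le|\nabla P(0)|\le2\eta$ gives $\tau\delta/32\le|\hat\theta|\le1\le\sqrt\alpha$.

**Hiding.** Rotate the instance by a uniformly random orthogonal matrix. The smoothed MAP is then uniform on a sphere of radius at least $\tau\delta/32$. For small $c$, a fixed answer is correct with probability at most $1/2$.

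The perturbation vanishes near $x$ unless $|x_1|\le r+1$ and $|x_2|\ge(1-2\tau)\sqrt d$. For large $d$, these inequalities imply $|x_1|^2\le\kappa(k/d)|x|^2$ with $\kappa=(1-\tau)^2$. After the random rotation, this event has probability at most $\exp(\frac k2(1-\kappa+\log\kappa))$ (Dasgupta and Gupta 2003, Lemma 2.2). Lemma 6 completes the proof. ∎

### A.6 Proof of Proposition 4

**First statement.** Let $r$ be the radius of $\mathcal B$, and suppose $|\theta-\theta_0|\le M$. Work on the event in the hypothesis. The law $\nu_\theta$ conditioned on $\mathcal B$ is $na$-strongly log-concave. Its mean $\bar w$ satisfies $|\bar w-\theta|\le M+r$. For large $n$,
$$\int e^{-|w-\theta|^2/(2\alpha_n)}\,\Pi_n(dw)\ge\tfrac12e^{-(M+r)^2/(2\alpha_n)}.$$
Moreover, $|w-\bar w|^2e^{-|w-\theta|^2/(2\alpha_n)}\le2(M+r)^2+2\alpha_n$ for all $w$. Splitting the second moment about $\bar w$ over $\mathcal B$ and $\mathcal B^c$ gives
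$$\frac{\|\Sigma(\theta)\|}{\alpha_n}\le\frac1{an\alpha_n}+4\Big(1+\frac{(M+r)^2}{\alpha_n}\Big)\exp\Big(\frac{(M+r)^2}{2\alpha_n}-\gamma n\Big).$$
This tends to zero because $1/\alpha_n=o(n)$. The claim follows from (1).

**Second statement.** Pass to a subsequence with $n\alpha_n\to t\in[0,\infty)$. Since $\pi_n$ integrates to one, $K\ge0$. The region $|w-\theta|>\rho$ contributes at most $(2\pi\alpha_n)^{-d/2}e^{-\rho^2/(2\alpha_n)}$ to the smoothed density at $\theta$. Laplace's principle on a large ball therefore gives, in probability,
$$\hat V_n(\theta)/n\to K_t(\theta):=\min_w\{K(w)+|w-\theta|^2/(2t)\},$$
with $K_0=K$.

We claim that $K_t$ is nonconvex. This is immediate for $t=0$. For $t>0$, put $\Phi=tK+|\cdot|^2/2$, so that $\Phi^*=|\cdot|^2/2-tK_t$. If $K_t$ were convex, $\Phi^*$ would be $1$-smooth and $\Phi^{**}$ would be $1$-strongly convex.

Given $x$, choose $h\in\partial\Phi^{**}(x)$, so that $x=\nabla\Phi^*(h)$. A maximizer of $h\cdot w-\Phi(w)$ exists and is a subgradient of $\Phi^*$ at $h$, so it equals $x$. Thus $\Phi=\Phi^{**}$, which makes $K$ convex, a contradiction.

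So $K_t$ strictly violates convexity at three collinear points. The same holds for $\hat V_n$ with probability tending to one along the subsequence. ∎

### A.7 Proof of Theorem 5

**Construction.** Let $c_0\le1$ be a small universal constant, and let $z$ range over $[-c_0/\sqrt d,\,c_0/\sqrt d]^d$. Put
$$\rho=c_0/\lceil6/\sqrt{\delta\alpha}\rceil,\qquad a=2\rho/\sqrt d,\qquad r^2=C_3/\ell,$$
with $C_3$ a large universal constant. The hypothesis ensures $r\le\rho$. The lattice $z+a\mathbb Z^d$ has covering radius $\rho$. Define
$$\omega(\theta)=\chi\Big(\frac{a^2}{4\pi^2r^2}\sum_{i=1}^d\Big[1-\cos\frac{2\pi(\theta_i-z_i)}a\Big]\Big),\qquad \zeta(\theta)=e^{-|\theta-z|^2/2},$$
$$F_z(\theta)=\big(\theta-(1-\omega^2)\zeta z,\ \omega\big).$$
We have $\omega=0$ within distance $r$ of the lattice, and $\omega=1$ beyond distance $\pi r$. Lemma 7 gives $|\nabla\omega|\le C/r$ and $\|\nabla^2\omega\|\le C/r^2$.

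**Regularity.** The last coordinate of $F_z$ determines $\omega$. For a fixed value of $\omega$, the first block is the identity minus a contraction. So $F_z$ is injective.

Also $F_z(z)=0$, and the Jacobian at $z$ is $(I,0)^T$, so the Fisher information is $I$. The remaining local conditions hold for every Gaussian model with a $C^2$ mean.

Let $K=|F_z|^2/2$. Up to a constant,
$$f_n=K-\bar X\cdot F_z+|\theta|^2/(2n),$$
and $\bar X\to0$. The map $F_z(\theta)-(\theta,0)$ and its first two derivatives are bounded. The function $\zeta(\theta)\,\theta\cdot z$ has value, gradient and Hessian norm at most $C|z|$. Expanding $K$ therefore gives $\|\nabla^2K\|\le C/r^2\le\ell/2$, and the model is $\ell$-regular.

**Global convexity.** Let $\underline K=|\theta-\zeta z|^2/2$. For small $c_0$, its Hessian lies between $I/2$ and $3I/2$, and
$$K-\underline K\ge\omega^2\big(\tfrac12+\zeta\,z\cdot(\theta-\zeta z)\big)\ge0.$$
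Moreover, $K=\underline K$ wherever $\omega=0$.

The density of $\nu_\theta$ at $v$ is proportional to
$$\exp\big(-n[E_\theta(v)+K(v)-\underline K(v)+o_P(1)]\big),$$
where the error term is uniform in $v$ and $\theta$, and
$$E_\theta(v)=\underline K(v)-\bar X_{1:d}\cdot v+\frac{|v|^2}{2n}+\frac{|v-\theta|^2}{2n\alpha}+\text{const}.$$
Choose the constant so that $\min E_\theta=0$, attained at $v_\theta$. For large $n$,
$$|v-v_\theta|^2/4\le E_\theta(v)\le|v-v_\theta|^2.$$

Some ball of radius $r$ on which $\omega=0$ lies within $2\rho$ of $v_\theta$. The normalizing constant is thus at least $e^{-n(4\rho^2+o_P(1))}$. Since $25/4>4$, the region $|v-v_\theta|>5\rho$ contributes $o_P(1)$ to the second moment about $v_\theta$, uniformly in $\theta$. Therefore, with probability tending to one,
$$\sup_\theta\|\Sigma(\theta)\|\le25\rho^2+o_P(1)\le\delta\alpha.$$
By (1), this is the required Hessian bound.

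For $\theta=z$, we have $v_z\to z$, and $K=\underline K$ near $z$. The same estimate with arbitrarily small radii shows that $m(z)\to z$. Hence $|\hat\theta_n-z|\le2|m(z)-z|\to0$ in probability.

**Hiding.** Draw $z$ uniformly. The data are standard Gaussian for every $z$, so we may condition on them. The side of the cube is a multiple of $a$, so $z$ is uniform modulo $a\mathbb Z^d$.

For a fixed query point, $F_z(\theta)=(\theta,1)$ in a neighborhood unless the point lies within $\pi r$ of the lattice. By the volume bound, this exception has probability at most
$$(Cr^2/\rho^2)^{d/2}\le(c\delta\alpha\ell)^{-d/2}.$$
A fixed answer lies within $c_0/5$ of $z$ with probability at most $(\sqrt{2\pi e}/10)^d<1/2$. Lemma 6 completes the proof. ∎
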